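# Estimation for recurrent events with an unbounded number of gap times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schiopu-Kratina, Liu, Alvo and Bergeron estimate the parameters of a conditional model for gap times by imputing each censored gap time from the complete gap times with the same index. Their limit theorems require a nonrandom bound on the number $\tau$ of gap times per subject. We remove this bound and correct their asymptotic covariance, which can be wrong by an arbitrary factor. We find the necessary and sufficient condition on the law of $\tau$ for their estimator to be asymptotically normal around the true value in all regular models with bounded weights. When $P(\tau\ge j)=j^{-a}$, the condition is $a>2$. A modified estimator needs only $E\tau<\infty$, and the jackknife estimates its covariance consistently. Our assumption on censoring covers both theirs and the parametric one of Clement and Strawderman. Under a conditional form of this assumption, we construct an estimator whose covariance is optimal over all choices of weights.

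## 1. Introduction

### 1.1. Background

Infections, relapses of a chronic disease and breakdowns of a machine can affect the same unit many times. One way to analyze such data is to model each gap time between successive events, given the history of the subject (see [7]). Follow-up usually ends inside a gap time. Long gap times are more likely to be interrupted, so an analysis that keeps only the complete ones is biased.

Conditional estimating equations extend the method of Liang and Zeger [11] and require only a conditional mean and variance. They were developed in [14] and applied to gap times in [13] and by Clement and Strawderman [6]. Both applications complete the censored gap time with the help of a specified distribution.

Schiopu-Kratina, Liu, Alvo and Bergeron [16], building on [12], avoid this specification. The residual of the $j$th gap time has mean zero, so its mean over the censored subjects can be recovered from the subjects whose $j$th gap time is complete. Their main results, Theorems 4.2 and 4.3 of [16], assert that the resulting estimators are asymptotically normal. Besides regularity conditions, they make two assumptions.

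* Condition $(T2)$: the number $\tau$ of gap times started by a subject is bounded by a constant.
* Conditions $(B_f)$ and $(B_b)$: among the subjects censored on occasion $j$, the mean of the residual does not depend on the weight it receives.

Condition $(T2)$ excludes even a Poisson process observed on a fixed interval. It also hides the main difficulty of the method. There is one nuisance parameter for each occasion, and when $\tau$ is unbounded a sample can contain many late occasions with few or no censored subjects.

### 1.2. Our contribution

We give a limit theory that allows infinitely many occasions and puts no lower bound on the censoring probabilities.

1. We obtain necessary and sufficient conditions for consistency (Theorem 3.2) and for asymptotic normality (Theorem 4.1, our main result). The regression and overdispersion parameters can be treated jointly.
2. We show that the covariance in Theorem 4.2 of [16] is incorrect, even under $(T2)$ (Example 4.1). We give the correct covariance and a consistent estimator of it (Theorem 4.2).
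3. We determine exactly which laws of $\tau$ the estimator of [16] tolerates (Theorem 4.3). If late occasions with no censored subject are discarded, $E\tau<\infty$ is enough (Corollary 4.1).
4. We construct an estimator with the smallest covariance over all weights (Theorem 5.1). Under boundedness conditions, no regular estimator improves on it (Theorem 5.2). The gain over [16] can be arbitrarily large.

The main step is to prove that the effect of adding one subject to the sample converges in mean square.

Section 2 describes the model and the estimating functions. Sections 3 and 4 treat consistency and asymptotic normality, and Section 5 treats efficiency. Section 6 compares our results and methods with earlier work. The proofs for Sections 4 and 5 are in Appendices A and B.

## 2. The model and basic assumptions

### 2.1. Model assumptions and examples

Subjects $i=1,2,\ldots$ are independent and identically distributed (i.i.d.). We omit $i$ for a generic subject, which is independent of the sample. Events occur at times $0=S_0<S_1<\cdots$, the gap times are $Y_j=S_j-S_{j-1}$, and a covariate vector $x_j$ is available at time $S_{j-1}$. Observation stops at $C>0$, and $\tau=\min\{j:C\le S_j\}$ is finite a.s. Let
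$$R_j=I\{\tau\ge j\},\qquad O_j=I\{S_j\le C\},\qquad D_j=R_j-O_j .$$
The indicators $O_j$ and $D_j$ are $I_j^{obs}$ and $I_j^{cen}$ in [16]. At most one $D_j$ equals 1.

The $\sigma$-field $\mathcal G_j$ is generated by $x_1,\ldots,x_{j+1}$ and by $S_l$, $\{S_l\le C\}$, $\{S_l=C\}$ for $l\le j$. The model and Assumption $(A)$ of [16] give, on $\{R_j=1\}$,
$$E[Y_j\mid\mathcal G_{j-1}]=\mu_j(\theta_0),\qquad \operatorname{var}[Y_j\mid\mathcal G_{j-1}]=\sigma_0^2V_j^2(\theta_0), \tag{2.1}$$
where $\mu_j$ and $V_j>0$ are known functions of $\theta$ and of the history. Put $Z_j(\theta)=(Y_j-\mu_j(\theta))/V_j(\theta)$ and $f_j(\theta)=V_j^{-1}(\theta)\,\partial\mu_j(\theta)/\partial\theta$.

We work with a parameter $\eta\in\mathbb R^q$, whose true value is $\eta_0$, and with three known functions on each occasion:

* a residual $U_j(\eta)\in\mathbb R^d$, which depends on the history and on $Y_j$;
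* a $\mathcal G_{j-1}$-measurable $q\times d$ weight $A_j(\eta)$;
* a working imputation $k_j(\eta)\in\mathbb R^d$, which depends on the history and on $C$.

The observed residual is
$$e_j(\eta)=U_j(\eta)O_j+k_j(\eta)D_j .$$
An omitted argument is $\eta_0$, a dot denotes differentiation in $\eta$, and $\|\cdot\|$ is the Euclidean norm of the entries. We assume the following throughout.

**Assumption (A).** $E[U_jR_j\mid\mathcal G_{j-1}]=0$ for all $j$.

It follows from (2.1) in each of the next examples.

**Example 2.1.** The regression problem of [16] has $\eta=\theta$, $U_j=Z_j$, $A_j=f_j$ and $k_j=0$.

**Example 2.2.** The joint problem of [16] has $\eta=(\theta^T,\sigma^2)^T$, $U_j=(Z_j,Z_j^2-\sigma^2)^T$ and $k_j=0$. The weight $A_j$ is block diagonal, with blocks $f_j$ and a scalar $b_j$.

**Example 2.3.** Take $U_j$ as in Example 2.2. Let $K_r(t)$ be the $r$th moment of a given law $F_0$, conditioned to exceed $t$. The imputation of [6] is
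$$k_j=\big(\sigma K_1(t_j),\ \sigma^2\{K_2(t_j)-1\}\big)^T,\qquad t_j=\frac{C-S_{j-1}-\mu_j}{\sigma V_j}.$$

Let $p_j=ED_j$ and $E_j[\,\cdot\,]=E[\,\cdot\mid D_j=1]$, with $E_j=0$ if $p_j=0$. Define $s_j^2=E_j\|A_j\|^2$ and
$$v_j=E\big[\|U_j\|^2R_j+\|k_j\|^2D_j\big],\qquad w_j=E\big[\|A_jU_j\|^2R_j+\|A_jk_j\|^2D_j\big]+s_j^2v_j .$$

**Condition (M).** All $s_j$ and $v_j$ are finite, and $\sum_jw_j<\infty$.

We also set
$$M_j(\eta)=E_jA_j(\eta),\qquad \kappa_j=E_j[U_j-k_j],\qquad c_j=E[(A_j-M_j)(U_j-k_j)D_j].$$

**Condition $(B_0)$.** $c_j=0$ for all $j$.

This says that the weight and the imputation error are uncorrelated among the subjects censored on occasion $j$. In Examples 2.1 and 2.2 it follows from $(B_f)$ and $(B_b)$. In Example 2.3 it holds if the imputation of [6] is correct. It still holds if that imputation is wrong by an unknown constant $\kappa_j$ on each occasion.

### 2.2. Observed estimating functions and their bias

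Fix $m\in\{0,1,\ldots,\infty\}$ and let
$$N_{nj}=\sum_{i\le n}D_{ij},\qquad \bar A_{nj}(\eta)=\frac{\sum_{i\le n}A_{ij}(\eta)D_{ij}}{N_{nj}\vee1},\qquad \chi_{nj}=I\{j\le m\text{ or }N_{nj}>0\}.$$
A superscript $-i$ means that subject $i$ is left out. Our estimating function is
$$G_n(\eta)=\sum_{i\le n}\sum_{j\ge1}\chi_{nj}^{-i}\,\{A_{ij}(\eta)-\bar A_{nj}^{-i}(\eta)\}\,e_{ij}(\eta). \tag{2.2}$$

If $k_j=0$, only subjects with $D_{ij}=0$ have $e_{ij}\neq0$, and the superscripts can be dropped. In Example 2.1 with $m=\infty$, an interchange of sums then gives
$$G_n=\sum_{i}\sum_j\Big(f_{ij}Z_{ij}O_{ij}-f_{ij}D_{ij}\frac{\sum_lZ_{lj}O_{lj}}{N_{nj}}\Big),$$
with no imputed term when $N_{nj}=0$. This is (2.17) of [16]. Example 2.2 adds their (2.19), with $N_{nj}$ in place of the denominator $N_{nj}-1$.

A finite $m$ discards the occasions after the $m$th on which nobody is censored. The first $m$ occasions are always kept, since early censoring may be impossible by design. If $\tau\le m$, nothing is discarded.

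Let $\chi_j=I\{j\le m\text{ or }p_j>0\}$, and define
$$\tilde U_j=e_j+\kappa_jD_j,\qquad \psi=\sum_j\chi_j(A_j-M_j)\tilde U_j,\qquad \Sigma=E[\psi\psi^T]. \tag{2.3}$$

**Lemma 2.1.** *If each $B_j$ is a $\mathcal G_{j-1}$-measurable $q\times d$ matrix, then*
$$E\Big\|\sum_jB_je_j\Big\|^2\le6\sum_jE\big[\|B_jU_j\|^2R_j+\|B_jk_j\|^2D_j\big].$$

*Proof.* We may assume that the right side is finite. Write $e_j=U_jR_j-U_jD_j+k_jD_j$. The terms $B_jU_jR_j$ are martingale differences by (A), hence orthogonal. Each of the other two sums has at most one nonzero term. This proves the bound for finite sums, and Fatou's lemma extends it to the series. ∎

**Proposition 2.1.** *Under (M), the series defining $\psi$ converges in $L^2$, and $E\psi=-\sum_jc_j$. Moreover, $G_n(\eta_0)\in L^2$ and $EG_n(\eta_0)=-n\beta_n$, where*
$$\beta_n=\sum_jc_j-\sum_{j>m}(1-p_j)^{n-1}c_j+\sum_{j\le m}(1-p_j)^{n-1}p_jM_j\kappa_j . \tag{2.4}$$

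*Proof.* We have $\|M_j\|\le s_j$ and $p_j\|\kappa_j\|^2\le2v_j$. Lemma 2.1 and the disjointness of the $D_j$ therefore give the $L^2$ convergence of $\psi$. Since $E\|\bar A_{nj}^{-i}\|^2\le s_j^2$, the lemma, applied conditionally on the other subjects, also gives the $L^2$ convergence of each inner sum in (2.2). We may thus take expectations term by term.

By (A), as in Lemma 2.1 of [16],
$$Ee_j=-p_j\kappa_j,\qquad E[A_je_j]=-c_j-p_jM_j\kappa_j . \tag{2.5}$$
This gives $E\psi$. Next, $\chi^{-i}_{nj}$ and $\chi^{-i}_{nj}\bar A^{-i}_{nj}=\bar A^{-i}_{nj}$ are independent of subject $i$. With $z=1-(1-p_j)^{n-1}$, we have $E\bar A^{-i}_{nj}=zM_j$, while $E\chi^{-i}_{nj}$ equals 1 for $j\le m$ and $z$ for $j>m$. Together with (2.5), this gives (2.4). The series converge absolutely, because $\|c_j\|$ and $\|p_jM_j\kappa_j\|$ are at most $2(p_jw_j)^{1/2}$ and $\sum_jp_j\le1$. ∎

In particular, $G_n$ is exactly unbiased when $m=0$ and $(B_0)$ holds.

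## 3. Strong consistency

### 3.1. Convergence of the estimating functions and their derivatives

Let $\mathbb B$ be a closed ball centred at $\eta_0$. The norm $\|F\|_*=\sup_{\mathbb B}\|F\|+\sup_{\mathbb B}\|\dot F\|$ on $C^1(\mathbb B)$ is submultiplicative. Put $\alpha_j=\|A_j\|_*$ and $\gamma_j=\|e_j\|_*$.

**Condition (D).** The functions $A_j$ and $e_j$ are continuously differentiable on $\mathbb B$, the means $E_j\alpha_j$ and $E\gamma_j$ are finite, and
$$\sum_j\delta_j<\infty,\qquad\text{where }\delta_j=E[\alpha_j\gamma_j]+E_j[\alpha_j]\,E[\gamma_j].$$

**Remark 3.1.** In Example 2.1, suppose that $V_j$, $1/V_j$, $\dot V_j$, $\dot\mu_j$ and $\ddot\mu_j$ are continuous on $\mathbb B$ and bounded by one constant on $\{R_j=1\}$. Then $\alpha_jR_j$ is bounded, and $\gamma_j$ is at most a multiple of $(1+|Z_j|)R_j$. Hence $w_j+\delta_j$ is at most a multiple of $P(\tau\ge j)$, and both (M) and (D) follow from $E\tau<\infty$. The same is true in Example 2.2 if $\|b_j\|_*$ and $E[Z_j^4\mid\mathcal G_{j-1}]$ are also uniformly bounded.

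Define
$$g(\eta)=\sum_j\chi_jE\big[\{A_j(\eta)-M_j(\eta)\}e_j(\eta)\big],\qquad \Gamma=-\dot g(\eta_0).$$

**Theorem 3.1.** *Under (D), for every $m\le\infty$, $\|n^{-1}G_n-g\|_*\to0$ a.s.*

*Proof.* Let $G_{nj}$ and $g_j$ be the contributions of occasion $j$, so that $\|g_j\|_*\le\delta_j$. We use the strong law of large numbers (SLLN) in the separable Banach space $C^1(\mathbb B)$.

If $p_j=0$, then $G_{nj}$ is a sum of i.i.d. terms. If $p_j>0$, then a.s. all $\chi^{-i}_{nj}$ equal 1 for large $n$, $\|\bar A_{nj}-M_j\|_*\to0$, and
$$\max_{i\le n}\|\bar A^{-i}_{nj}-\bar A_{nj}\|_*\le\frac{2\max_{i\le n}\alpha_{ij}D_{ij}}{N_{nj}-1}\to0 .$$
In both cases $\|n^{-1}G_{nj}-g_j\|_*\to0$ a.s.

It remains to control the occasions $j>J$. Let $\bar\alpha_{nj}$ be defined like $\bar A_{nj}$. Then
$$n^{-1}\sum_{j>J}\|G_{nj}\|_*\le n^{-1}\sum_{i\le n}\sum_{j>J}\alpha_{ij}\gamma_{ij}+n^{-1}\sum_{i\le n}\sum_{j>J}\bar\alpha^{-i}_{nj}\gamma_{ij}. \tag{3.1}$$
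The SLLN applies to the first term. For the second we adapt the reverse martingale argument used for $U$-statistics. When $p_j>0$, let $\nu_j$ be the first $i\ge2$ with $D_{ij}=1$, and put
$$\xi=\sum_{j>J,\ p_j>0}\alpha_{\nu_jj}\,\gamma_{1j},\qquad\text{so that}\quad E\xi=\sum_{j>J}E_j[\alpha_j]E[\gamma_j].$$
Keep only the terms of $\xi$ with $\nu_j\le n$, and average over the permutations of the first $n$ subjects. The result is the second term of (3.1). That term is therefore at most $E[\xi\mid\mathcal E_n]$, where $\mathcal E_n$ is the $\sigma$-field of events invariant under these permutations.

By reverse martingale convergence and the Hewitt–Savage law, $E[\xi\mid\mathcal E_n]\to E\xi$ a.s. So the upper limit of (3.1) is at most $\sum_{j>J}\delta_j$. Let $J\to\infty$. ∎

### 3.2. Existence and consistency of the estimators

**Theorem 3.2.** *Assume (M) and (D), and let $\Gamma$ be invertible.*

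*(a) If $\sum_jc_j=0$, there is a ball around $\eta_0$ in which, a.s. for all large $n$, $G_n$ has exactly one root $\hat\eta_n$. Moreover, $\hat\eta_n\to\eta_0$ a.s.*

*(b) If $\sum_jc_j\ne0$, there is a ball around $\eta_0$ in which, a.s. for all large $n$, $G_n$ has no root.*

*Proof.* By (2.5), $g(\eta_0)=-\sum_jc_j$. Part (b) follows from Theorem 3.1 and the continuity of $g$.

For (a), let $\Phi_n(\eta)=\eta+n^{-1}\Gamma^{-1}G_n(\eta)$. By Theorem 3.1, on a sufficiently small fixed closed ball $\Phi_n$ eventually has Lipschitz constant at most $1/2$, and $\Phi_n(\eta_0)\to\eta_0$. So $\Phi_n$ is eventually a contraction of this ball into itself. Its unique fixed point satisfies $\|\hat\eta_n-\eta_0\|\le2\|\Phi_n(\eta_0)-\eta_0\|$. ∎

## 4. The asymptotic normality of the estimators

The proofs for this section are in Appendix A.

### 4.1. The main theorem

The first result needs no condition on the $c_j$.

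**Proposition 4.1.** *Under (M), for every $m\le\infty$, at $\eta_0$,*
$$E\|G_n-G_n^{-1}-\psi_1\|^2\to0\qquad\text{and}\qquad n^{-1}E\Big\|G_n+n\beta_n-\sum_{i\le n}(\psi_i-E\psi)\Big\|^2\to0 .$$
*Here $G_n^{-1}$ is (2.2) computed without subject 1.*

**Theorem 4.1.** *Assume (M) and (D), let $\Gamma$ be invertible, and let $\sum_jc_j=0$.*

*(a) For every $m\le\infty$,*
$$\sqrt n(\hat\eta_n-\eta_0)=\{\Gamma^{-1}+o_P(1)\}\Big\{n^{-1/2}\sum_{i\le n}\psi_i-\sqrt n\,\beta_n+o_P(1)\Big\}. \tag{4.1}$$

*(b) The sequence $\sqrt n(\hat\eta_n-\eta_0)$ has a centred normal limit if and only if $\sqrt n\,\beta_n\to0$. In that case*
$$\sqrt n(\hat\eta_n-\eta_0)\to N\big(0,\ \Gamma^{-1}\Sigma\,\Gamma^{-T}\big)\quad\text{in distribution}. \tag{4.2}$$

*(c) If $m<\infty$ and $(B_0)$ holds, then (4.2) holds.*

Combining (c) with Remark 3.1 gives the following.

**Corollary 4.1.** *In Example 2.1 or 2.2, assume the bounds of Remark 3.1, $(B_0)$ and the invertibility of $\Gamma$. If $E\tau<\infty$, then for every finite $m$ the estimator $\hat\eta_n$ is strongly consistent and satisfies (4.2).*

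**Remark 4.1.** Condition (D) enters Theorem 4.1 only through the consistency of the root and the convergence of $n^{-1}\dot G_n$ on shrinking neighbourhoods of $\eta_0$. The hypotheses of Theorem 4.2 of [16] provide both. They also imply (M) and $(B_0)$, and they leave only finitely many terms in (2.4). So (4.2) holds whenever those hypotheses do.

### 4.2. The asymptotic covariance

The covariance in [16] is obtained by replacing $A_j-M_j$ with $A_j$ in (2.3). The proof of Proposition 4.1 of [16] treats $n^{-1/2}\sum_if_{ij}D_{ij}$ as bounded in probability, although its mean is $\sqrt n\,p_jM_j$. The same step is used for their Theorem 4.3. The next example shows that the omitted term matters.

**Example 4.1.** Let $L>1$, and let a time-constant covariate $x$ equal $1$ or $L$, each with probability $1/2$. Let $Y_j=10+\theta x+\varepsilon_j$ for $|\theta|\le1/L$, with independent random signs $\varepsilon_j$, $V_j=1$ and $\theta_0=0$. Put $C=15$ if $x=1$, and $C=5$ if $x=L$.

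Then $\tau\le2$, all variables are bounded, and censoring is independent of the residuals. Once both values of $x$ have appeared,
$$G_n(\theta)=(1-L)\sum_{i:\,x_i=1}(Y_{i1}-10-\theta).$$
So all hypotheses of Theorem 4.2 of [16] hold. The root is the mean of about $n/2$ random signs, and $\sqrt n\,\hat\theta_n\to N(0,2)$. This agrees with (4.2), since $\Gamma=(1-L)/2$ and $\Sigma=(L-1)^2/2$.

The formula in [16] has $1/2$ in place of $\Sigma$ and gives the variance $2/(L-1)^2$. As $L$ varies, this is too small or too large by any factor.

The correct covariance can be estimated with no further moment condition on $\tau$. Let
$$\hat\psi_{ni}=G_n(\hat\eta_n)-G_n^{-i}(\hat\eta_n),\qquad\hat\Sigma_n=n^{-1}\sum_{i\le n}\hat\psi_{ni}\hat\psi_{ni}^T,\qquad\hat\Gamma_n=-n^{-1}\dot G_n(\hat\eta_n).$$

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, if $\sqrt n\,\beta_n$ is bounded, then $\hat\Gamma_n^{-1}\hat\Sigma_n\hat\Gamma_n^{-T}\to\Gamma^{-1}\Sigma\,\Gamma^{-T}$ in probability.*

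### 4.3. The exact condition when no occasion is discarded

Let $\hat\theta_n$ be the estimator of [16], that is, the root in Example 2.1 with $m=\infty$. Fix a law for $\tau$ with $1<E\tau<\infty$. Let $\mathcal M$ be the class of models (2.1) with this law of $\tau$ in which

* the $f_j$ are uniformly bounded, (D) holds and $\Gamma$ is invertible;
* $(B_0)$ holds, and $P(C=S_j)=0$ for all $j$.

In these models $p_j=P(\tau=j)$. Put
$$\rho_n=\sqrt n\sum_j\{P(\tau=j)P(\tau>j)\}^{1/2}\{1-P(\tau=j)\}^{n-1}.$$

**Theorem 4.3.** *(a) The sequence $\sqrt n(\hat\theta_n-\theta_0)$ has a centred normal limit in every model of $\mathcal M$ if and only if $\rho_n\to0$. This remains true if $(B_0)$ is replaced by $(B_f)$.*

*(b) If $\sum_jP(\tau>j)^{1/2}<\infty$, then $\rho_n\to0$.*

*(c) If $P(\tau\ge j)=j^{-a}$ with $a>1$, then $\rho_n\to0$ if and only if $a>2$. For $1<a<2$, there is a model in $\mathcal M$ in which $\hat\theta_n-\theta_0$ has exact order $n^{-(2a-1)/(2a+2)}$ in probability.*

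By Theorem 4.1(c), any finite $m$ gives (4.2) in every model of $\mathcal M$.

## 5. Efficient estimation

### 5.1. An estimator with optimal weights

To compare different weights, we need $(B_0)$ to hold for all of them.

**Condition $(B^*)$.** $E[(U_j-k_j-\kappa_j)D_j\mid\mathcal G_{j-1}]=0$ for all $j$.

For $k_j=0$, this is the analogue of condition $(B)$ in Section 6.1 of [16], with the whole history as the conditioning field. By (A), it is equivalent to $E[\tilde U_j\mid\mathcal G_{j-1}]=0$. Define
$$\pi_j=E[D_j\mid\mathcal G_{j-1}],\qquad\Omega_j=E[\tilde U_j\tilde U_j^T\mid\mathcal G_{j-1}],\qquad H_j=-E[\dot e_j\mid\mathcal G_{j-1}].$$
Call occasion $j$ *void* if $e_j(\cdot)\equiv0$ a.s. Set $\Omega_j^{-1}=0$ on void occasions and on $\{R_j=0\}$. Let
$$\Lambda_j=\big(E[\pi_j^2\Omega_j^{-1}]\big)^{-1}E[\pi_j\Omega_j^{-1}H_j],$$
with $\Lambda_j=0$ if $j$ is void or $p_j=0$. Finally, let
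$$A_j^*=(H_j-\pi_j\Lambda_j)^T\Omega_j^{-1},\qquad \ell=\sum_jA_j^*\tilde U_j,\qquad\mathcal I=E[\ell\ell^T].$$

**Condition (E).**

1. Each $e_j$ is twice continuously differentiable on $\mathbb B$. If $W_j$ is the supremum over $\mathbb B$ of the norms of $e_j$ and its first two derivatives, then $E[W_j^4+\|\tilde U_j\|^4]$ is bounded by a polynomial in $j$.
2. On each nonvoid occasion, $\Omega_j$ is invertible on $\{R_j=1\}$ and $E[\pi_j^2\|\Omega_j^{-1}\|]<\infty$.
3. $\sum_jE\operatorname{tr}(H_j^T\Omega_j^{-1}H_j)<\infty$, and $\mathcal I$ is invertible.
4. $m<\infty$, and $p_j>0$ on every nonvoid occasion $j>m$.

No smoothness of $\pi_j$, $\Omega_j$ or $H_j$ as functions of the history is assumed.

On $\{R_j=1\}$, the field $\mathcal G_{j-1}$ is generated by the vector $(x_1,Y_1,\ldots,Y_{j-1},x_j)$. Consider the indicators that this vector lies in a box with rational corners, each multiplied by a coordinate row vector of $\mathbb R^d$. List these weights, over all occasions, as $a_1,a_2,\ldots$, so that $a_l$ belongs to an occasion $j_l\le l$. With $n_0=\lceil\sqrt n\rceil$, retain the indices
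$$\mathcal L_n=\{l\le\log n:\ \chi_{n_0,j_l}=1\}.$$

Let $\tilde\eta_n$ be any $\sqrt n$-consistent estimator, for instance one from Theorem 4.1(c). For $l\in\mathcal L_n$ and $j=j_l$, define $\bar a_l$ like $\bar A_{nj}$, and put $\hat\kappa_j=-\sum_ie_{ij}(\tilde\eta_n)/(N_{nj}\vee1)$ and
$$u_l(\eta)=n^{-1}\sum_i(a_{il}-\bar a_l)e_{ij}(\eta),\qquad\hat\phi_{il}=(a_{il}-\bar a_l)\{e_{ij}(\tilde\eta_n)+\hat\kappa_jD_{ij}\}.$$
Stack these over $l\in\mathcal L_n$. With $\hat F=-\dot u(\tilde\eta_n)$ and $\hat\Xi=n^{-1}\sum_i\hat\phi_i\hat\phi_i^T$, define
$$\hat B=\hat F^T(\hat\Xi+I/\log n)^{-1},\qquad\eta_n^*=\tilde\eta_n+(\hat B\hat F)^{-1}\hat B\,u(\tilde\eta_n).$$

**Theorem 5.1.** *Assume $(B^*)$ and (E).*

*(a) For all weights that satisfy the hypotheses of Theorem 4.1, $\Gamma^{-1}\Sigma\,\Gamma^{-T}\ge\mathcal I^{-1}$.*

*(b) $\hat B\hat F\to\mathcal I$ in probability, and*
$$\sqrt n(\eta_n^*-\eta_0)=\mathcal I^{-1}n^{-1/2}\sum_{i\le n}\ell_i+o_P(1)\to N(0,\mathcal I^{-1}).$$

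**Example 5.1.** Take $Y_j$ as in Example 4.1, now with $x=L\pm1$ equally likely and an independent Bernoulli$(1/2)$ covariate $z$. A subject is censored in the first gap time with probability $z/2$, and otherwise in the second, independently of $x$ and of the residuals. The weight $x$ of [16] gives $\Gamma=\Sigma=3/4$, hence the variance $4/3$. The weight $x(1-z)$ gives $\Gamma=\Sigma=(1+L^2)/2$. So $\eta_n^*$ has asymptotic variance at most $2/(1+L^2)$.

### 5.2. A lower bound for regular estimators

Let $\mathcal H_j=\sigma(\mathcal G_{j-1},D_j,CD_j)$.

**Condition (L).** We have $k_j=0$ and $E\tau<\infty$. On $\{R_j=1\}$, $U_j(\eta)$ and its first two derivatives are bounded uniformly in $j$ and $\eta\in\mathbb B$. For some $\epsilon>0$, $\Omega_j\ge\epsilon I$ on $\{R_j=1\}$ for all nonvoid $j$, and $\operatorname{var}[U_j\mid\mathcal H_j]\ge\epsilon I$ on $\{D_j=1\}$ for all $j$.

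**Theorem 5.2.** *Assume $(B^*)$, (E) and (L). There are families of laws $P_t^J$, for $J\ge1$ and $t$ near $0\in\mathbb R^q$, with the following properties.*

*(a) $P_0^J=P$. Under $P_t^J$, we have $E\tau<\infty$, and (A) and $(B^*)$ hold with parameter $\eta_0+t$.*

*(b) Suppose that an estimator $\check\eta_n$ is regular, in the sense that $\sqrt n(\check\eta_n-\eta_0-h/\sqrt n)$ has the same limit law under $P^J_{h/\sqrt n}$ for all $h$ and $J$. Then this law is the convolution of $N(0,\mathcal I^{-1})$ with a probability measure.*

*(c) The estimator $\eta_n^*$ is regular in this sense.*

When $U_j=Z_j$, the bound refers to the model for the conditional mean. For the residual of Example 2.2, it refers to the full model (2.1).

## 6. Comparisons and conclusion

### 6.1. Comparison with related results

The closest work is [16], to which the imputation by occasion is due. Corollary 4.1 replaces $(T2)$ by $E\tau<\infty$, weakens $(B_f)$ and $(B_b)$ to zero covariances, and gives the correct limit law. Theorem 4.3 shows that $E\tau<\infty$ is not enough if every occasion is kept. Compared with [6], we allow the parametric imputation to be wrong by an arbitrary constant on each of infinitely many occasions. Our estimator and our rank condition differ from theirs.

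Several of our tools come from other settings. Rao and Shao [15] use an adjusted jackknife to account for imputation in surveys. Leaving a subject out of its own weight is the idea behind jackknife instrumental variables [2]. An empty-cell bias analogous to the last term of (2.4) is computed in [17] for treatment effects, under a positivity condition, and discarding empty cells is a familiar device in post-stratification. The Efron–Stein inequality is applied to infinitely many cells in [3]. Here each subject contributes dependent residuals to an unbounded number of cells, and the censoring hazards may tend to zero.

For finitely many occasions, $\mathcal I$ is an instance of Chamberlain's bound for sequential moment restrictions [5]; see also [1]. Hahn [9] attains such bounds with a growing number of instruments, and regularized weighting appears in [4]. Section 5 adapts these ideas to an unbounded number of occasions, each with its own nuisance parameter.

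### 6.2. Conclusion

Imputation by occasion remains valid with an unbounded number of events, provided that late empty occasions are discarded and the covariance accounts for the imputation.

Two restrictions remain. First, by Theorem 3.2, the condition $\sum_jc_j=0$ cannot be dropped. With $k_j=0$ it will often fail when the study ends at a fixed time, and this is the reason for allowing a working imputation. Second, the invertibility of $\Gamma$ must be checked. If censoring is possible on every occasion, a nonrandom row of the weights is cancelled by centring. The choice $b_j=1$ then does not identify $\sigma^2$, and a weight that depends on the history is needed.

Our limit theorems do not address performance in small samples.

## Appendix A. Proofs of asymptotic normality

### A.1. A lemma on ratios

If $N$ is binomial$(n,p)$ with $p>0$, shifting the index of summation gives
$$E\frac1{(N+1)\cdots(N+s)}\le\frac1{(n+1)\cdots(n+s)\,p^s}. \tag{A.1}$$

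**Lemma A.1.** *Let $(X_i,D_i)$ be i.i.d., with $D_i$ Bernoulli$(p)$, $p>0$, $X_iD_i=0$ and $E\|X\|^2<\infty$. Put $N_n=\sum_{i\le n}D_i$ and $T_n=\sum_{i\le n}X_i/(N_n+1)$. Then $T_n\to EX/p$ in $L^2$, and*
$$pE\|T_n\|^2\le E\|X\|^2+2\|EX\|^2/p .$$

*Proof.* Since $D_i=0$ whenever $X_i\ne0$,
$$E\|T_n\|^2=nE(N_{n-1}+1)^{-2}\,E\|X\|^2+n(n-1)E(N_{n-2}+1)^{-2}\,\|EX\|^2 .$$
The quantity $(N+1)^{-2}$ is bounded by each of
$$\frac1{N+1},\qquad\frac2{(N+1)(N+2)},\qquad\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)} .$$
By (A.1), the coefficient of $E\|X\|^2$ is at most $\min\{1/p,\ 2/(np^2)\}$. The coefficient of $\|EX\|^2$ is at most $\min\{2/p^2,\ 1/p^2+3/(np^3)\}$. This proves the inequality and shows that $\limsup E\|T_n\|^2\le\|EX/p\|^2$. As $T_n\to EX/p$ a.s., convergence in $L^2$ follows. ∎

### A.2. Proof of Proposition 4.1

Add the generic subject to a sample of size $n$, and let $\Delta_n$ be the resulting change in (2.2). The new subject contributes its own residuals. It also changes the centring on the one occasion, if any, on which it is censored. Therefore
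$$\Delta_n=\sum_j(\chi_{nj}A_j-\bar A_{nj})e_j+\sum_jD_jQ_{nj}, \tag{A.2}$$
$$Q_{nj}=\sum_{i\le n}\frac{(1-\chi^{-i}_{nj})A_{ij}-A_j+\bar A^{-i}_{nj}}{N^{-i}_{nj}+1}\,e_{ij}.$$
Here we used that $\chi^{-i}_{nj}=0$ only if $N^{-i}_{nj}=0$. Correspondingly,
$$\psi=\sum_j(\chi_jA_j-M_j)e_j+\sum_jD_j(A_j-M_j)\kappa_j . \tag{A.3}$$
Given the indicators $D_{1j},\ldots,D_{nj}$, the subjects are independent and the censored ones have a common law. Hence
$$E\big[\|\bar A_{nj}-M_j\|^2\mid D_{1j},\ldots,D_{nj}\big]\le s_j^2/(N_{nj}\vee1). \tag{A.4}$$

*Step 1: the first sums.* Apply Lemma 2.1 conditionally on the sample, with $B_j=(\chi_{nj}-\chi_j)A_j-(\bar A_{nj}-M_j)$. This matrix is zero if $p_j=0$. By (A.4), the mean squared difference of the first sums in (A.2) and (A.3) is at most
$$12\sum_{j:\,p_j>0}w_j\big\{P(N_{nj}=0)+E(N_{nj}\vee1)^{-1}\big\}.$$
It tends to zero by dominated convergence.

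*Step 2: the second sums.* Since the $D_j$ are disjoint, the mean squared difference of the second sums is
$$\sum_jp_jE_j\|Q_{nj}-(A_j-M_j)\kappa_j\|^2 ,$$
where $E_j$ conditions only on the new subject being censored on occasion $j$. Also, $p_jE_j\|(A_j-M_j)\kappa_j\|^2\le2w_j$. Write $\lesssim$ for an inequality up to an absolute constant. By dominated convergence, it suffices to show that for $p_j>0$
$$p_jE_j\|Q_{nj}\|^2\lesssim w_j\qquad\text{and}\qquad Q_{nj}\to(A_j-M_j)\kappa_j\ \text{ in }L^2(E_j). \tag{A.5}$$

The subjects with $D_{ij}=0$ contribute
$$Q'=(1-\chi_{nj})T_n'-(A_j-M_j)T_n+(\bar A_{nj}-M_j)T_n ,$$
where $T_n$ and $T_n'$ are the ratios of Lemma A.1 for $X=U_jO_j$ and $X=A_jU_jO_j$. By (A) and the Cauchy–Schwarz inequality,
$$\|E[U_jO_j]\|^2=\|E[U_jD_j]\|^2\le p_jE[\|U_j\|^2R_j],$$
and the same holds with $A_jU_j$ in place of $U_j$. This cancels the factor $1/p$ in Lemma A.1, and we obtain
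$$p_jE\|T_n\|^2\le3v_j,\qquad p_jE\|T_n'\|^2\le3w_j .$$

Both ratios converge in $L^2$, and the limit of $T_n$ is $-E_jU_j$. The first term of $Q'$ tends to zero in $L^2$, because $\chi_{nj}\to1$ a.s. In the second term, $A_j$ is independent of $T_n$. In the third, $\bar A_{nj}$ and $T_n$ are independent given the indicators. By (A.4), its second moment is at most $s_j^2E[\|T_n\|^2/(N_{nj}\vee1)]$, which tends to zero by uniform integrability. Thus $p_jE_j\|Q'\|^2\lesssim w_j$, and $Q'\to(A_j-M_j)E_jU_j$ in $L^2(E_j)$.

The subjects with $D_{ij}=1$ contribute
$$Q''=-(A_j-M_j)\bar k_{nj}+\frac1{N_{nj}\vee1}\sum_iD_{ij}\big\{(1-\chi^{-i}_{nj})A_{ij}+\bar A^{-i}_{nj}-M_j\big\}k_{ij},$$
where $\bar k_{nj}$ is defined like $\bar A_{nj}$. We have $p_jE\|\bar k_{nj}\|^2\le v_j$, and $\bar k_{nj}\to E_jk_j$ in $L^2$. Given the indicators, $\bar A^{-i}_{nj}$ is independent of subject $i$. By Jensen's inequality and (A.4), the conditional second moment of the last average is therefore at most
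$$\frac{2w_j}{p_j\{(N_{nj}-1)\vee1\}} .$$
Thus $p_jE_j\|Q''\|^2\lesssim w_j$, and $Q''\to-(A_j-M_j)E_jk_j$ in $L^2(E_j)$.

Adding $Q'$ and $Q''$ proves (A.5). Hence $E\|\Delta_n-\psi\|^2\to0$, which is the first assertion.

*Step 3: the variance.* We use the Efron–Stein inequality [8], in the form stated in Theorem 7.1 of the arXiv version of [3]. If $F$ is a square integrable function of $n$ independent variables, and each $F_i$ is a square integrable function of all but the $i$th, then $\operatorname{var}F\le\sum_iE(F-F_i)^2$.

Apply it to each coordinate of $G_n-\sum_i\psi_i$, with $F_i$ the same statistic computed without subject $i$. The sum of the variances is at most $nE\|\Delta_{n-1}-\psi\|^2=o(n)$. Proposition 2.1 supplies the mean. ∎

### A.3. Proof of Theorem 4.1

For large $n$ we have $G_n(\eta_0)=n\Gamma_n(\hat\eta_n-\eta_0)$, where
$$\Gamma_n=-n^{-1}\int_0^1\dot G_n\big(\eta_0+s(\hat\eta_n-\eta_0)\big)\,ds .$$
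By Theorems 3.1 and 3.2, $\Gamma_n\to\Gamma$ a.s. Since $E\psi=0$, Proposition 4.1 gives (4.1).

If $\sqrt n\beta_n\to0$, the central limit theorem gives (4.2). Conversely, suppose that $\sqrt n(\hat\eta_n-\eta_0)$ has a centred normal limit. By (4.1), the nonrandom sequence $\sqrt n\beta_n$ is bounded. Along any subsequence on which it converges to some $b$, the limit law has mean $-\Gamma^{-1}b$. Hence $b=0$, which proves (b).

Under the hypotheses of (c), (2.4) has finitely many terms, each of which is zero or decreases geometrically in $n$. ∎

### A.4. Proof of Theorem 4.2

Theorems 3.1 and 3.2 give $\hat\Gamma_n\to\Gamma$. By the SLLN and the Cauchy–Schwarz inequality, it suffices to prove that $n^{-1}\sum_i\|\hat\psi_{ni}-\psi_i\|^2\to0$ in probability. With $\eta_0$ in place of $\hat\eta_n$, this follows from Proposition 4.1.

Let $L_{nij}=\|G_{nj}-G_{nj}^{-i}\|_*$. Since $\hat\eta_n-\eta_0=O_P(n^{-1/2})$, it remains to show that
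$$n^{-2}\sum_i\Big(\sum_jL_{nij}\Big)^2\to0\quad\text{in probability}. \tag{A.6}$$

Identity (A.2) holds at every $\eta$. In the norm $\|\cdot\|_*$, the $j$th term of its first sum has mean at most $\delta_j$. By (A.1), the $j$th term of its second sum has mean at most $2\delta_j\,np_jE(N_{n-1,j}+1)^{-1}\le2\delta_j$. So $EL_{nij}\le3\delta_j$.

Now fix $j$ with $p_j>0$. Almost surely, for large $n$ and with any one or two subjects left out, the indicators $\chi$ equal 1, and the means $\bar\alpha$ and the ratios $\sum_l\gamma_{lj}/N_{nj}$ are bounded. Hence (A.2) gives, uniformly in $i\le n$,
$$L_{nij}=O(1)\,(1+\alpha_{ij}\gamma_{ij}+\gamma_{ij}+\alpha_{ij}D_{ij}).$$
This bound is immediate if $p_j=0$. For i.i.d. integrable $X_i$, we have $n^{-2}\sum_iX_i^2\to0$ a.s. Thus $n^{-2}\sum_iL_{nij}^2\to0$ a.s. for each $j$.

Finally, the square root of the left side of (A.6) is at most
$$\sum_{j\le J}\Big(n^{-2}\sum_iL_{nij}^2\Big)^{1/2}+n^{-1}\sum_i\sum_{j>J}L_{nij}.$$
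The last term has mean at most $3\sum_{j>J}\delta_j$. Let $n\to\infty$ and then $J\to\infty$. ∎

### A.5. Proof of Theorem 4.3

Let $r_j=P(\tau\ge j)$ and $h_j=p_j/r_j$, with $h_j=1$ if $r_j=0$.

(a) Every model in $\mathcal M$ satisfies (M). By (2.1) and the Cauchy–Schwarz inequality,
$$|p_j\kappa_j|=\big|E[Z_jR_j(D_j-h_jR_j)]\big|\le\sigma_0r_j\{h_j(1-h_j)\}^{1/2}=\sigma_0(p_jr_{j+1})^{1/2}.$$
So $\sqrt n\|\beta_n\|$ is at most a multiple of $\rho_n$, and Theorem 4.1(b) proves sufficiency.

For necessity we construct a model that attains this bound. Take independent variables $x_j$ uniform on $\{0,2\}$, $\xi_j$ Bernoulli$(h_j)$, and random signs $\varepsilon_j$. Put
$$Z_j=\frac{\xi_j-h_j}{\{h_j(1-h_j)\}^{1/2}}\quad\text{if }0<h_j<1,\qquad Z_j=\varepsilon_j\quad\text{otherwise}.$$
Let $Y_j=y_j+\theta x_j+Z_j$, with $V_j=1$ and $\theta_0=0$. The known constants $y_j$ are chosen so that $Y_j>1$ for $|\theta|\le1$. Let $\tau=\min\{j:\xi_j=1\}$ and $C=S_{\tau-1}+1$.

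Then $\tau$ has the prescribed law. Since $(Z_j,\xi_j)$ is independent of $\mathcal G_{j-1}$, both (2.1) and $(B_f)$ hold. Condition (D) follows from Remark 3.1. We have $M_j=I\{p_j>0\}$ and
$$\Gamma=\sum_jE[(x_j-M_j)x_j]\,r_{j+1}\ge E\tau-1>0,\qquad p_j\kappa_j=(p_jr_{j+1})^{1/2}.$$
So this model lies in $\mathcal M$ and has $\sqrt n\beta_n=\rho_n$. Theorem 4.1(b) proves necessity.

(b) The inequality $np(1-p)^{n-1}\le1$ shows that the $j$th term of $\rho_n$ is at most $r_{j+1}^{1/2}$. Each term tends to zero, so dominated convergence applies.

(c) Here $p_j\asymp j^{-a-1}$ and $(p_jr_{j+1})^{1/2}\asymp j^{-a-1/2}$. Let $J=n^{1/(a+1)}$. For $j\ge J$, the factor $(1-p_j)^{n-1}$ is bounded away from zero. These terms contribute an amount of exact order $J^{1/2-a}$ to $\rho_n/\sqrt n$. For $j<J$, the bound $(1-p_j)^{n-1}\le1/(np_j)$ gives a contribution $O(J^{3/2}/n)=O(J^{1/2-a})$. Hence
$$\rho_n\asymp n^{(2-a)/(2a+2)}.$$
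If $a<2$, then in the model above (4.1) gives $\hat\theta_n-\theta_0=-\{\Gamma^{-1}+o_P(1)\}\rho_n/\sqrt n$. ∎

## Appendix B. Proofs of efficiency

### B.1. Proof of Theorem 5.1

Square integrable terms $B_j\tilde U_j$ with $\mathcal G_{j-1}$-measurable $B_j$ are orthogonal for different $j$. Indeed, for $j<j'$, we have $\tilde U_j=U_j$ on $\{R_{j'}=1\}$, and $E[\tilde U_{j'}\mid\mathcal G_{j'-1}]=0$. The definition of $\Lambda_j$ gives $E[A_j^*\pi_j]=0$ and
$$E[A_j^*\Omega_jA_j^{*T}]=E[H_j^T\Omega_j^{-1}H_j]-\Lambda_j^TE[\pi_j^2\Omega_j^{-1}]\Lambda_j . \tag{B.1}$$
So the series defining $\ell$ converges in $L^2$.

(a) In $\dot g(\eta_0)$, the terms in which $A_j-M_j$ is differentiated vanish. This is because $E[e_j\mid\mathcal G_{j-1}]=-\pi_j\kappa_j$ and each partial derivative of $A_j-M_j$ has $E_j$-mean zero. Since also $E[(A_j-M_j)\pi_j]=0$,
$$E[\psi\ell^T]=\sum_j\chi_jE[(A_j-M_j)(H_j-\pi_j\Lambda_j)]=\sum_j\chi_jE[(A_j-M_j)H_j]=\Gamma. \tag{B.2}$$
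The covariance of $\Gamma^{-1}\psi-\mathcal I^{-1}\ell$ is therefore $\Gamma^{-1}\Sigma\Gamma^{-T}-\mathcal I^{-1}$, which must be nonnegative definite.

(b) For $j=j_l$, put $\phi_l=(a_l-E_ja_l)\tilde U_j$.

*Step 1: approximation of $\ell$.* Fix a nonvoid $j$. For a $\mathcal G_{j-1}$-measurable row vector $a$, put $|a|_j^2=E[a\Omega_ja^T]$. By truncation, each row $a^*$ of $A_j^*$ is a limit of bounded functions in this norm. These are in turn limits of linear combinations of the $a_l$, because box indicators span a dense subspace of $L^2$ for the finite measure $\operatorname{tr}\Omega_j\,dP$. Moreover, $E_ja^*=0$ and
$$p_j\|E_j(a-a^*)\|\le|a-a^*|_j\,\big(E[\pi_j^2\|\Omega_j^{-1}\|]\big)^{1/2}.$$
So $|a-a^*|_j\to0$ implies $(a-E_ja)\tilde U_j\to a^*\tilde U_j$ in $L^2$. Every coordinate of $\ell$ thus lies in the closed span of the $\phi_l$ with $j_l$ nonvoid.

Let $\phi=(\phi_l)_{l\in\mathcal L_n}$. Taking expectations over the generic subject, with $\mathcal L_n$ fixed, put
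$$F=E[\phi\ell^T],\qquad\Xi=E[\phi\phi^T],\qquad B=F^T(\Xi+I/\log n)^{-1}.$$
The matrix $B$ minimizes $E\|\ell-B\phi\|^2+\|B\|^2/\log n$. By part 4 of (E), a.s. each $l$ with $j_l$ nonvoid eventually belongs to $\mathcal L_n$. Comparing $B$ with a fixed finite linear combination close to $\ell$, we obtain, a.s.,
$$E\|\ell-B\phi\|^2\to0,\qquad BF=E[B\phi\,\ell^T]\to\mathcal I. \tag{B.3}$$

*Step 2: sampling errors.* Write $\tilde O(x_n)$ for $O_P(x_n)$ times a fixed power of $\log n$, uniformly in $l\in\mathcal L_n$. There are at most $\log n$ indices, and their moments in part 1 of (E) are bounded by a power of $\log n$. The bounds on i.i.d. sums below therefore follow from Chebyshev's inequality and a union bound.

The probability that some $j\le\log n$ has both $p_j<n^{-1/2}\log^{-2}n$ and $N_{n_0j}>0$ is $O(1/\log n)$. So, with probability tending to one, every retained occasion is of one of two kinds. Either $p_j=0$, and then $\bar a_l$ and all $D_{ij}$ vanish. Or $N_{nj}\ge np_j/2\ge\sqrt n/(2\log^2n)$. Consequently,
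$$\bar a_l-E_ja_l=\tilde O(n^{-1/4}),\qquad n^{-1}\sum_i\tilde U_{ij}=\tilde O(n^{-1/2}).$$
Since $\sum_i(a_{il}-\bar a_l)D_{ij}=0$,
$$u_l(\eta_0)=n^{-1}\sum_i(a_{il}-\bar a_l)\tilde U_{ij}=n^{-1}\sum_i\phi_{il}+\tilde O(n^{-3/4}).$$
As in (B.2), the $l$th row of $F$ is $E[(a_l-E_ja_l)H_j]$. Hence $-\dot u(\eta)=F+\tilde O(n^{-1/4})$, uniformly on the segment from $\eta_0$ to $\tilde\eta_n$.

When $N_{nj}>0$,
$$N_{nj}(\hat\kappa_j-\kappa_j)=-\sum_i\{\tilde U_{ij}+e_{ij}(\tilde\eta_n)-e_{ij}\}=\tilde O(\sqrt n),$$
so $n^{-1}N_{nj}\|\hat\kappa_j-\kappa_j\|^2=\tilde O(n^{-1/2})$. Now
$$\hat\phi_{il}-\phi_{il}=-(\bar a_l-E_ja_l)\tilde U_{ij}+(a_{il}-\bar a_l)\{e_{ij}(\tilde\eta_n)-e_{ij}+(\hat\kappa_j-\kappa_j)D_{ij}\},$$
and therefore $n^{-1}\sum_i(\hat\phi_{il}-\phi_{il})^2=\tilde O(n^{-1/2})$. With the fourth moments in (E), this gives $\hat\Xi-\Xi=\tilde O(n^{-1/4})$. The two regularized inverses have operator norm at most $\log n$. So $B=\tilde O(1)$, $\hat B-B=\tilde O(n^{-1/4})$, and $\hat B\hat F\to\mathcal I$ by (B.3).

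*Step 3: the expansion.* Step 2 gives
$$\hat B\hat F(\eta_n^*-\eta_0)=\hat B\{u(\tilde\eta_n)+\hat F(\tilde\eta_n-\eta_0)\}=n^{-1}\sum_iB\phi_i+\tilde O(n^{-3/4}).$$
In $n^{-1/2}\sum_i(B\phi_i-\ell_i)$, the first $n_0$ subjects contribute $\tilde O(n^{-1/4})$. Given these subjects, $\mathcal L_n$ and $B$ are fixed. The remaining terms are then i.i.d. and centred, and their second moment tends to zero by (B.3). The whole sum is thus $o_P(1)$, which proves (b). ∎

### B.2. Proof of Theorem 5.2

Under $P$, a subject with $R_j=1$ can be continued, given $\mathcal G_{j-1}$, in the following stages.

1. Draw $D_j$, together with $C$ if $D_j=1$ and with $Y_j$ if $D_j=0$.
2. If $D_j=1$, draw the unobserved $Y_j$ and stop.
3. If $D_j=0$, draw the indicator of $\{C=S_j\}$ and, if observation continues, $x_{j+1}$.

Let $\Lambda_j^J=\Lambda_jI\{j\le J\}$ and $\tilde U_{j,t}=U_j(\eta_0+t)O_j+(\kappa_j+\Lambda_j^Jt)D_j$. Multiply the law in stage 1 by $1+\tilde U_j^Ty_{j,t}$, where $y_{j,t}=0$ on void occasions and otherwise
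$$\begin{aligned}y_{j,t}&=-E[\tilde U_{j,t}\tilde U_j^T\mid\mathcal G_{j-1}]^{-1}E[\tilde U_{j,t}\mid\mathcal G_{j-1}]\\&=\Omega_j^{-1}(H_j-\pi_j\Lambda_j^J)t+O(\|t\|^2).\end{aligned} \tag{B.4}$$
With $\bar U_j=E[U_j\mid\mathcal H_j]$, multiply the law in stage 2 by $1+(U_j-\bar U_j)^Tz_{j,t}$, where
$$z_{j,t}=E[U_j(\eta_0+t)(U_j-\bar U_j)^T\mid\mathcal H_j]^{-1}\big\{\bar U_j+\Lambda_j^Jt-E[U_j(\eta_0+t)\mid\mathcal H_j]\big\}=O(\|t\|).$$
Leave stage 3 unchanged. By (L), for fixed $J$ and small $t$, the inverses exist and the error terms are uniform in $j$ and in the history. Both factors are then positive with conditional mean one.

The first factor is constant on $\{D_j=1\}$, given $\mathcal G_{j-1}$, so it does not change the conditional law of $C$ there. The choice of $z_{j,t}$ therefore gives
$$E_t[U_j(\eta_0+t)\mid\mathcal G_{j-1},D_j=1]=\kappa_j+\Lambda_j^Jt,$$
which is $(B^*)$. The choice of $y_{j,t}$ gives $E_t[\tilde U_{j,t}\mid\mathcal G_{j-1}]=0$. These two identities imply (A) at $\eta_0+t$.

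For $t\ne0$, let $L=\lfloor\|t\|^{-2}\rfloor$. If a subject reaches occasion $L+1$, draw $Y_{L+1}$ as above and reset $C=S_L+Y_{L+1}/2$. On this occasion (A) still holds, and $(B^*)$ holds with constant zero. This defines $P_t^J$, under which $\tau\le L+1$, and proves (a).

Take $t=h/\sqrt n$ with $h\neq0$. Since $E\tau<\infty$, $nP(\tau>L)\to0$. With $P$-probability tending to one, the log-likelihood ratio of the observed data is therefore
$$\sum_{i\le n}\sum_{j\le\tau_i}\log(1+\tilde U_{ij}^Ty_{ij,t}).$$
Let $\ell^J$ be $\ell$ with $\Lambda_j^J$ in place of $\Lambda_j$, and let $\mathcal I_J$ be its covariance. Expand the logarithm. In the linear terms, the remainder in (B.4) contributes a centred sum with variance $O(n^{-1}E\tau)$. The sum of the squares tends to $h^T\mathcal I_Jh$ by the SLLN. The cubic terms total $O(n^{-3/2}\sum_i\tau_i)$. So the log-likelihood ratio equals
$$h^Tn^{-1/2}\sum_i\ell_i^J-\tfrac12h^T\mathcal I_Jh+o_P(1). \tag{B.5}$$
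By (B.1), $\mathcal I_J\ge\mathcal I$ and $\mathcal I_J\to\mathcal I$.

Hájek's convolution theorem [10] states that, under (B.5) with $\mathcal I_J$ invertible, the limit law of a regular estimator is the convolution of $N(0,\mathcal I_J^{-1})$ with a probability measure. If $\varphi$ is the characteristic function of this limit law, then $\varphi(s)\exp(s^T\mathcal I_J^{-1}s/2)$ is a characteristic function for every $J$. By Lévy's continuity theorem, so is its limit as $J\to\infty$. This proves (b).

Finally, $E[A_j^*\pi_j]=0$ gives $E[\ell(\ell^J)^T]=\mathcal I$. By Theorem 5.1(b), (B.5) and Le Cam's third lemma, $\sqrt n(\eta_n^*-\eta_0)\to N(h,\mathcal I^{-1})$ under $P^J_{h/\sqrt n}$. This proves (c). ∎
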